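# Secrecy at Sum Capacity in Gaussian Vector Multiple Access Wiretap Channels: Exact Degrees of Freedom for Almost All Channel Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the traffic on a Gaussian vector (GV) multiple access wiretap (MAC-WT) channel can be confidential when the confidential and open messages together must attain the sum capacity of the legitimate receiver (Bob). The channel gains are constant, complex and known to all terminals. We first show how to embed structured signals in exactly Gaussian inputs. For single-antenna users, the best secrecy rate without channel prefixing can then be kept at sum capacity, up to one bit per user, at every power. We next determine the sum secure degrees of freedom (DoF) at sum capacity, and within any fixed gap of it, for arbitrary numbers of users and antennas and almost all gains. The answer is given by the convex envelope of a dimension profile of the channel to the eavesdropper (Eve). For $K$ single-antenna users, $B$ antennas at Bob and $E$ at Eve, it equals $\min(B,K)[1-E/K]^+$. With multi-antenna users, an arbitrarily small back-off from capacity can increase the secure DoF. Finally, for almost all scalar channels with $K\ge2$, we find the whole DoF region of confidential and open messages. At the maximum sum secure DoF, no open DoF remain.

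## I. Introduction

A wireless uplink usually carries some data that must be hidden and much that need not be. The information theoretic study of such systems goes back to Wyner [1] and to Csiszár and Körner [2]. A wiretap code spends part of the channel on randomness that confuses Eve. If useful open data can serve as this randomness, secrecy need not reduce the throughput.

Tekin and Yener [3] considered MAC-WT channels in which every user has both kinds of message. Xu, Yang, Wong and Caire [4] corrected their region, extended it to the GV channel, and designed precoders for Gaussian inputs. For a fixed input distribution, [4, Lemma 3] shows that the secret sum rate $I(X;Y)-I(X;Z)$, when positive, can be accompanied by an open sum rate $I(X;Z)$. The total is then $I(X;Y)$. The region was enlarged in [5], [6], and [6, Theorem 4] reaches the same total under strong secrecy. However, an input distribution that is good for secrecy generally has $I(X;Y)$ below capacity.

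Without open messages, structured inputs are known to outperform Gaussian ones. For almost all real scalar channels, Bagherikaram, Motahari and Khandani [7] achieved $(K-1)/K$ secure DoF. Xie and Ulukus found the optimal value $K(K-1)/(K^2-K+1)$ [8] and the secure DoF region [9]. Lattice schemes for finite power appear in [10]. Mukherjee and Ulukus [11] treated two users that have as many antennas as Bob. These works impose no requirement on the total throughput.

In this paper, we reverse the question behind [4, Lemma 3]. We require the total rate to equal the sum capacity, and ask for the largest confidential rate over all codes. To our knowledge, this question has not been studied for the GV MAC-WT channel. The main contributions are as follows.

- For arbitrary independent signals, we construct a code with exactly Gaussian input distributions that keeps their secrecy rate up to an explicit penalty. For single-antenna users, this determines the largest secrecy rate at sum capacity to within $K$ bits, in terms of a multi-letter expression.

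- For arbitrary numbers of users and antennas and almost all gains, we find the sum secure DoF at sum capacity, for every division of the total DoF among the users. We do the same for any fixed positive back-off. The two answers can differ.

- For almost all scalar channels with $K\ge 2$, we find the $2K$-dimensional DoF region. Its section with no open messages is the polytope of [9]. The region shows that the conclusion of [4, Lemma 3] does not extend to codes with optimal secure DoF.

Section II gives the model and the finite-power results. Section III gives the DoF results for the GV channel, Section IV treats the scalar channel, and Section V concludes. Most proofs are in the appendices.

*Notations:* ${\cal K}=\{1,\dots,K\}$, $[x]^+=\max(x,0)$, $\log$ has base 2, and $\mathsf H(\cdot)$ is Shannon entropy. Superscripts $H$ and $\dagger$ denote the conjugate transpose and the pseudo-inverse. Without a user index, channel matrices are concatenated, as in $H=[H_1,\dots,H_K]$, input vectors are stacked, and square matrices are arranged block-diagonally. A subscript ${\cal S}\subseteq{\cal K}$ keeps only the users in $\cal S$. Matrices act on sequences letter by letter. For a random vector $A$, we write
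$$J(A)=I(A;A+N),$$
where $N\sim{\cal CN}(0,\mathbf I)$ is independent of $A$. The positive constant $c$ may change from line to line, but never depends on the power $P$ or the block length $n$. Constants in $O(\epsilon)$ depend only on the numbers of users and antennas.

## II. GV MAC-WT Channel at Sum Capacity

### A. Channel Model

User $k$, Bob and Eve have $T_k$, $B$ and $E$ antennas, respectively. The outputs are
$$Y=\sum_k H_kX_k+N_{\rm B},\qquad Z=\sum_k G_kX_k+N_{\rm E},$$
with independent standard complex Gaussian noises. We assume throughout that $H_k\neq0$ for all $k$. Every codeword has energy at most $nP$.

User $k$ has a secret message $M_k^{\rm s}$ and an open message $M_k^{\rm o}$. All messages are independent and uniform, and $M$ denotes their collection. Encoders may use private randomness. A tuple $(R_k^{\rm s},R_k^{\rm o})_{k\in\cal K}$ is *achievable* if it is the limit of the rates of a sequence of codes for which Bob's error probability and $\frac1nI(M^{\rm s}_{\cal K};Z^n)$ tend to zero. Our achievability results also hold with $I(M^{\rm s}_{\cal K};Z^n)\to0$.

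Write $R_k=R_k^{\rm s}+R_k^{\rm o}$, $R=\sum_kR_k$ and $R^{\rm s}=\sum_kR_k^{\rm s}$. Let ${\cal F}=\{F:F_k\succeq0,\ {\rm tr}\,F_k\le P\ \forall k\}$. The sum capacity of Bob's channel is [12]
$$C(P)=\max_{F\in\cal F}R_{\rm joint}(F),\qquad R_{\rm joint}(F)=\log\det(\mathbf I+HFH^H).\tag{1}$$
Thus $C(P)=b\log P+O(1)$, where $b={\rm rank}\,H$. For a back-off $\gamma\ge0$, define
$$C^{\rm s}_\gamma(P)=\max\{R^{\rm s}:\text{the tuple is achievable and }R\ge C(P)-\gamma\}.$$

### B. Main Results at Finite Power

**Theorem 1.** *Let $F\in\cal F$, and let $\Xi_k\in\mathbb C^{T_k}$ be independent random vectors with finite second moments. Put*
$$A_k=F_k^{1/2}\Xi_k,\qquad \Delta=\sum_k\log\det\big(\mathbf I+\mathbb E[\Xi_k\Xi_k^H]\big).$$
*Then there is an achievable tuple with*
$$R=R_{\rm joint}(F),\qquad R^{\rm s}\ge J(HA)-J(GA)-\Delta,\tag{2}$$
$$R_k\le J(H_kA_k)+R_{\rm joint}(F)-J(HA)+\Delta,\quad\forall k\in{\cal K}.\tag{3}$$
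*If Eve's output contains a further independent, bounded, i.i.d. noise $N_0$, the same holds with $J(GA)$ replaced by $J(GA+N_0)-J(N_0)$.*

**Proof:** See Appendix B. □

The proof uses superposition coding, as in [2], with a particular auxiliary variable. The cloud center is a Gaussian input minus an independent structured signal. Given the cloud center, the input lies on a translate of the structured signal set, while its unconditional law is exactly Gaussian. The cloud center resembles a lattice dither [13], but it carries open data.

To state a consequence, define the best secrecy rate without channel prefixing by
$$\Gamma(P)=\sup_n\ \sup\ \tfrac1n\big[J(HA^n)-J(GA^n)\big].$$
The inner supremum is over independent sequences $A_k^n$ with $\mathbb E\|A_k^n\|^2\le nP$. This quantity is at least the expression $I(X;Y)-I(X;Z)$ of [4] for every admissible input distribution.

**Corollary 1.** *If $T_k=1$ for all $k$, then for every $H$, $G$ and $P>0$,*
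$$\Gamma(P)-K\le C_0^{\rm s}(P)\le\Gamma(P).$$

**Proof:** See Appendix B. □

## III. Secure DoF of the GV MAC-WT Channel

### A. The Effective Channel

At exact capacity, the users are confined to their water-filling directions. Call $H$ *stable* if there are matrices $\Phi_k\succeq0$ such that, for all large $P$, every maximizer in (1) satisfies $\|F_k-P\Phi_k\|\le c$ for all $k$.

**Lemma 1.** *If all $T_k=1$, every $H$ is stable. For arbitrary antenna numbers, almost every $H$ is stable.*

**Proof:** See Appendix C. □

We define signal spaces ${\cal U}_k\subseteq\mathbb C^{T_k}$ and a jammed space ${\cal J}\subseteq\mathbb C^E$ as follows.

- For $\gamma=0$ and stable $H$, let ${\cal U}_k={\rm range}\,\Phi_k$ and ${\cal J}=\{0\}$.
- For $\gamma>0$, let ${\cal U}_k=(\ker H_k)^\perp$ and ${\cal J}=\sum_kG_k\ker H_k$.

Let $t_k=\dim{\cal U}_k$, and let the columns of $O_k$ be an orthonormal basis of ${\cal U}_k$. Let $\Pi$ be the orthogonal projector onto ${\cal J}^\perp$. The *effective channel* is
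$$\bar H_k=H_kO_k,\qquad\bar G_k=\Pi G_kO_k.$$

In both cases, each $\bar H_k$ is injective and ${\rm rank}\,\bar H=b$. For $\gamma=0$, injectivity holds because a maximizer in (1) puts no power in $\ker H_k$. The rank statement holds because stability gives $C(P)\le{\rm rank}(H\Phi H^H)\log P+c$.

A *product subspace* is a space $V=V_1\times\dots\times V_K$ with $V_k\subseteq\mathbb C^{t_k}$. For integers $0\le m_k\le t_k$, define
$$\psi(m)=\min\{\dim\bar GV:\ V\text{ is a product subspace},\ \dim V_k=m_k\ \forall k\}.$$
This is the least dimension that linear precoders with $m_k$ streams per user can occupy at Eve. Let $\check\psi$ be the largest convex function on $\prod_k[0,t_k]$ that does not exceed $\psi$ at the integer points. Finally, let
$${\cal B}=\Big\{r\in\mathbb R_+^K:\ \sum_{k\in\cal S}r_k\le{\rm rank}\,\bar H_{\cal S}\ \ \forall{\cal S}\subseteq{\cal K},\quad\sum_kr_k=b\Big\}.$$

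### B. Main Results

Let ${\cal D}_\gamma$ be the set of limits $(r,d)$, as $P\to\infty$, of $(R_1,\dots,R_K,R^{\rm s})/\log P$ over achievable tuples with $R\ge C(P)-\gamma$.

**Theorem 2.** *Fix $\gamma\ge0$ and $H$. If $\gamma=0$, assume that $H$ is stable. Then, for almost every $G$,*
$${\cal D}_\gamma=\{(r,d):\ r\in{\cal B},\ 0\le d\le b-\check\psi(r)\},\tag{4}$$
$$d_\gamma:=\lim_{P\to\infty}\frac{C^{\rm s}_\gamma(P)}{\log P}=b-\min_{r\in\cal B}\check\psi(r).\tag{5}$$
*The inclusion $\subseteq$ in (4) holds for every $G$.*

**Proof:** See Appendix D for the converse and Appendix E for achievability. □

In words, $\check\psi(r)$ DoF must be open, and all the others can be confidential. Some $G$ must be excluded from the equality, since no secrecy is possible when $G=H$.

**Corollary 2.** *The following hold for almost every $(H,G)$.*

*(a) If all $T_k=1$, then $d_\gamma=\min(B,K)\,[1-E/K]^+$ for every $\gamma\ge0$.*

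*(b) If all $T_k=T$ and $E\le T\le B\le KT$, then $d_\gamma=B-[B/K-T+E]^+$ for $\gamma>0$.*

*(c) If all $T_k=T$ and $B=1$, then $d_0=[1-E/K]^+$, whereas $d_\gamma=\min\{1,[T-E/K]^+\}$ for $\gamma>0$.*

**Proof:** The set $\cal B$ contains the point $r_k=b/K$ in each case. We give a convex lower bound on $\psi$ that is minimized over $\cal B$ at this point and equals $\check\psi$ there.

In (a), $\psi(m)=\min(\sum_km_k,E)\ge\min(1,E/K)\sum_km_k$. Equality holds at $0$ and at $(1,\dots,1)$.

In (b), $\psi(m)\ge\max_k[m_k-T+E]^+$. Equality holds when all $m_k$ are equal: take each $V_k$ inside $\ker\bar G_k$, or take the preimages of a common subspace of $\mathbb C^E$. The bound is linear between consecutive integer points of the diagonal.

In (c), ${\cal U}_k$ is spanned by $H_k^H$ for every $\gamma\ge0$. The effective channel is a generic instance of (a). Eve has $E$ dimensions if $\gamma=0$, and $[E-K(T-1)]^+$ dimensions if $\gamma>0$. □

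**Remark 1.** For single-antenna users, the Gaussian-input secrecy rate of [4] is maximized by switching each user fully on or off [4, Lemma 6]. For almost all gains, its optimum therefore has $[\min(B,K)-E]^+$ DoF. Corollary 2(a) is strictly larger whenever $K>\max(B,E)$. For example, with $K=8$ and $B=E=4$, the rate in [4] is bounded in $P$. Yet asymptotically half of the traffic can be confidential at exact sum capacity, and no larger fraction can.

**Remark 2.** For $K=T=E=2$ and $B=1$, Corollary 2(c) gives $d_0=0$ and $d_\gamma=1$ for every $\gamma>0$. Giving up any fixed fraction of a bit thus changes the limiting confidential share of the traffic from zero to one.

## IV. DoF Region of the Scalar MAC-WT Channel

We now remove the throughput requirement and let $T_k=B=E=1$, with gains $h_k$ and $g_k$. Let $d_k^{\rm s}$ and $d_k^{\rm o}$ denote the limits of $R_k^{\rm s}/\log P$ and $R_k^{\rm o}/\log P$.

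**Theorem 3.** *For $K\ge2$ and almost all gains, a nonnegative tuple $(d_k^{\rm s},d_k^{\rm o})_{k\in\cal K}$ is achievable if and only if*
$$u:=1-\sum_k(d_k^{\rm s}+d_k^{\rm o})\ge0,\qquad d_k^{\rm s}\le(K-1)u+\sum_{j\ne k}d_j^{\rm o},\quad\forall k\in{\cal K}.\tag{6}$$

**Proof:** See Appendix F. □

**Remark 3.** Summing (6) over $k$, and using symmetric tuples for the reverse direction, shows that the achievable sums $(d^{\rm s},d^{\rm o})$ are the nonnegative pairs with
$$d^{\rm s}+d^{\rm o}\le1,\qquad(K^2-K+1)\,d^{\rm s}+(K-1)^2d^{\rm o}\le K(K-1).$$
Secrecy costs no total DoF up to $d^{\rm s}=(K-1)/K$, and has a linear cost beyond it. At the maximum of $d^{\rm s}$, we must have $d^{\rm o}=0$, although $d^{\rm s}<1$. This does not contradict [4, Lemma 3], which concerns codes whose codewords Bob decodes completely.

## V. Conclusions

We determined the sum secure DoF of almost every GV MAC-WT channel operated at sum capacity or within a fixed gap of it. The construction carries structured confidential signals inside exactly Gaussian inputs, and the converse applies to all codes. For almost every scalar channel with at least two users, we also found the whole DoF tradeoff between confidential and open messages. For the general vector channel, we have not determined the tradeoff away from sum capacity, or all divisions of the secret sum rate among the users.

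## Appendix A: Auxiliary Lemmas

We use the I-MMSE identity [14]. For complex $A$ with a finite second moment, and in nats, it states that
$$\frac{d}{ds}J(\sqrt sA)=\mathbb E\big\|A-\mathbb E[A\mid\sqrt sA+N]\big\|^2.$$
In particular, $J(\sqrt sA)$ is concave in $s$.

**Lemma 2.** *Let $A$ and $\tilde A$ be length-$n$ sequences of vectors of fixed dimension, with finite second moments. Let $Q$ be a matrix and $\Theta$ a random variable. All noises are independent of $(A,\tilde A,\Theta)$.*

*(i) $J(QA)\le J(A)+n\log\det(\mathbf I+QQ^H)$, and $J(QA)\le\max(1,\|Q\|^2)J(A)$.*

*(ii) If $\mathbb E\|\tilde A\|^2\le c_1n$, then $|I(\Theta;A+\tilde A+N)-I(\Theta;A+N)|\le cn$, where $c$ depends only on $c_1$ and the dimension. In particular, $|J(A+\tilde A)-J(A)|\le cn$.*

*(iii) $J((A,\tilde A))\le J(A)+J(\tilde A)$. If $A$ and $\tilde A$ are independent, then $J(A)\le J(A+\tilde A)\le J(A)+J(\tilde A)$.*

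*(iv) For $n=1$ and an independent copy $A'$ of $A$, $J(A)\ge-\log\mathbb E\,e^{-\|A-A'\|^2/2}-c$.*

**Proof:** For the first part of (i), reveal $A+N'$, where $N'$ is a fresh noise. The remaining information is at most $h(N-QN')-h(N)$. For the second part, $QA+N$ is a degraded version of $\max(1,\|Q\|)A+N'$, and concavity applies.

For (ii), reveal $A+N'$ again. The remaining information is at most $h(\tilde A+N-N')-h(N)\le cn$. The other direction is symmetric. Part (iii) follows from the chain rule.

For (iv), the density $f$ of $A+N$ satisfies $h(A+N)\ge-\log\int f^2$. The integral is a constant multiple of the stated expectation. □

Suppose that every $H_k$ is injective, so that $G_k=Q_kH_k$ for some $Q_k$. The inputs of any code are independent given $M$. Applying (iii), (i) and (iii) conditionally on $M$ gives
$$I(X^n;Z^n\mid M)\le\Big(\sum_k\max(1,\|Q_k\|^2)\Big)I(X^n;Y^n\mid M).\tag{7}$$

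The next lemma converts equivocation into secrecy. Its proof is a linear version of the random binning method of [15].

**Lemma 3.** *Consider a memoryless MAC-WT channel whose inputs $L_k$ are binary strings of fixed lengths. Evaluate all quantities for independent uniform inputs, and put $\omega=\sum_k\mathsf H(L_k|Y)$. Suppose that $e_k\ge0$ and $\sum_{k\in\cal S}e_k\le\mathsf H(L_{\cal S}|Z)$ for all $\cal S$. Then the rates*
$$R_k=I(L_k;Y),\qquad R_k^{\rm s}=[e_k-\omega]^+$$
*are achievable with strong secrecy.*

**Proof:** The vector $e$ lies in a polymatroid. It is therefore dominated by a convex combination of the points $e_k=\mathsf H(L_k|Z,L_{<k})$ obtained from the orderings of the users [16]. By time sharing, convexity of $[\cdot]^+$, and relabeling secret bits as open, it suffices to treat one such point.

Fix $\eta>0$ and use the channel $n$ times. Multiply each $L_k^n$ by an independent, uniformly chosen invertible binary matrix. Split the result as $(M_k^{\rm c},M_k^{\rm s},M_k^{\rm o})$. Up to rounding, the first part has $n\min\{\mathsf H(L_k|Y)+\eta,\mathsf H(L_k)\}$ bits, and the second has $n[e_k-\omega-(K+1)\eta]^+$ bits. Any fixed block of rows of the matrix is a 2-universal hash. By the Slepian–Wolf argument [12], Bob recovers $L_k^n$ from $(Y^n,M_k^{\rm c})$ with vanishing error probability.

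We use the leftover hash lemma [17] in the following form. If $-\log p(L|\Theta)\ge s$ except with probability $\delta$, then an $\ell$-bit 2-universal hash of $L$ is within $2\delta+2^{(\ell-s)/2}$, in total variation, of being uniform and independent of $\Theta$ and of the hash function.

Suppose that $M_k^{\rm s}$ is nonempty, and take $\Theta=(Z^n,L^n_{<k},M^{\rm c}_{>k})$. Conditioning on $w$ further bits lowers the conditional self-information by more than $w+t$ with probability at most $2^{-t}$. Together with the Chernoff bound, this gives
$$-\log p(L_k^n|\Theta)\ge n\Big(e_k-\sum_{j\ne k}\big(\mathsf H(L_j|Y)+\eta\big)-\eta/2\Big)$$
except with exponentially small probability. The length of $(M_k^{\rm c},M_k^{\rm s})$ is smaller than this bound by at least $n\eta/2$. Hence this pair is exponentially close to being uniform and independent of $\Theta$.

The pair has $O(n)$ bits, so continuity of entropy gives $I(M_k^{\rm s};Z^n,L^n_{<k},M^{\rm c}_{\cal K})\to0$, on average over the matrices. The chain rule then yields $I(M^{\rm s}_{\cal K};Z^n|M^{\rm c}_{\cal K})\to0$.

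Fix matrices and a value of $M^{\rm c}_{\cal K}$ for which both error and leakage vanish. The messages remain independent and uniform, and each encoder inverts its matrix. Now let $\eta\to0$. □

Our signals are digit expansions, as in [18], with random scale factors. Fix $\nu>1$, and draw $\theta_0,\theta_1,\dots$ independently and uniformly from the unit disc. A *stream with digit $D$* is
$$W=\sum_{i\ge0}\theta_i\nu^{-i/2}D_i,$$
where the $D_i$ are i.i.d. copies of a finitely valued complex variable $D$. The sequence $\theta$ is drawn once and then fixed for all streams. A linear combination of independent streams is thus a stream whose digit is the same combination of their digits. Primes in the next lemma denote independent copies.

**Lemma 4.** *(a) If $D$ takes at most $\nu^\alpha$ values, then $J(\sqrt PW)\le\alpha\log P+c$ for $P\ge1$.*

*(b) Suppose that $\Pr(D=D')\le\nu^{-\alpha}$ with $0<\alpha\le1$. Then, for almost every $\theta$ and all $0\le\sigma<\alpha$,*
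$$\mathbb E|W-W'|^{-2\sigma}<\infty,\qquad J(\sqrt PW)\ge\sigma\log P-c.$$

**Proof:** (a) The first $\lceil\log P/\log\nu\rceil$ digits take at most $cP^\alpha$ values. The rest of $\sqrt PW$ is bounded, so Lemma 2(ii) applies.

(b) The two digit sequences first differ at position $i$ with probability at most $\nu^{-\alpha i}$. Since $\sigma<1$, the average over $\theta_i$ of $|\theta_i\nu^{-i/2}(D_i-D_i')+z|^{-2\sigma}$ is then at most $c\nu^{\sigma i}$, uniformly in $z$. The resulting series converges. Hence the moment is finite for almost every $\theta$, simultaneously for all rational $\sigma<\alpha$, and so for all $\sigma<\alpha$. The last claim follows from Lemma 2(iv) and $e^{-x}\le x^{-\sigma}$. □

## Appendix B: Proofs of Theorem 1 and Corollary 1

### A. Auxiliary Variables

Let $\tilde X_k\sim{\cal CN}(0,\mathbf I)$ be independent of each other and of $\Xi$. Set
$$X_k=F_k^{1/2}\tilde X_k,\qquad U_k=\tilde X_k-\Xi_k.$$
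Then $X_k=F_k^{1/2}U_k+A_k$ and $I(X;Y)=R_{\rm joint}(F)$. Moreover, $I(\Xi;U)=\sum_kJ(\Xi_k)\le\Delta$. Subtracting the known contribution of $U$ from each output gives
$$I(X;Y|U)=I(\Xi;HA+N_{\rm B},U)-I(\Xi;U)\ge J(HA)-\Delta,\tag{8}$$
$$I(X;Z|U)=h(GA+N_{\rm E}|U)-h(N_{\rm E})\le J(GA).\tag{9}$$

Put $R_k'=I(U_k;Y|U_{<k})$ and $R_k''=I(X_k;Y|U,X_{<k})$. These $2K$ rates sum to $R_{\rm joint}(F)$. They also satisfy
$$R_k'\le I(U;Y)\le R_{\rm joint}(F)-J(HA)+\Delta,$$
$$R_k''\le I(X_k;Y|U,X_{{\cal K}\setminus\{k\}})\le J(H_kA_k).$$
Hence $R_k=R_k'+R_k''$ satisfies (3).

### B. Coding Scheme and Analysis

User $k$ draws i.i.d. cloud centers $U_k^n$. For each center, it draws satellites $X_k^n$ according to the conditional law of $X_k$ given $U_k$. The two indices are binary strings $L_k'$ and $L_k''$, and $L_k=(L_k',L_k'')$. Their rates are slightly below $R_k'$ and $R_k''$, or zero when these vanish. Bob successively decodes all centers and then all satellites. The error probability, averaged over the codebook $\cal C$, tends to zero [12].

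At Eve,
$$I(L'';Z^n|L',{\cal C})\le n\big(h(Z|U)-h(N_{\rm E})\big)=nI(X;Z|U).$$
Thus the mean over $\cal C$ of $\frac1n\mathsf H(L|Z^n)$ is at least $I(X;Y|U)-I(X;Z|U)-\eta$, where $\eta>0$ can be chosen arbitrarily small. This normalized equivocation is bounded above. It therefore exceeds its mean minus $\eta$ with probability bounded away from zero.

We can thus fix codebooks that have this equivocation, vanishing error probability, and a vanishing fraction of codewords with energy above $n(1+\eta)P$. Replace those codewords by zero, which changes the equivocation by $o(n)$. Append $\lceil\eta n\rceil$ idle symbols to meet the power constraint.

Now apply Lemma 3 to the channel from $L$ to $(Y^n,Z^n)$, with $e_k=\mathsf H(L_k|Z^n,L_{<k})$. Fano's inequality gives $\omega=o(n)$. Letting $n\to\infty$ and $\eta\to0$, and using (8) and (9), proves (2). For the last claim of the theorem, replace $N_{\rm E}$ by $N_{\rm E}+N_0$ throughout. □

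### C. Proof of Corollary 1

For the lower bound, regard $n$ channel uses as one. Apply Theorem 1 with $F_k=P\mathbf I_n$ and $\Xi_k=A_k^n/\sqrt P$. Then $R_{\rm joint}(F)=nC(P)$. Since $\mathbb E\|\Xi_k\|^2\le n$, we have $\Delta\le nK$.

For the upper bound, consider codes with $R=C(P)$. Fano's inequality gives $I(X^n;Y^n|M)=o(n)$, and (7) then gives $I(X^n;Z^n|M)=o(n)$. Secrecy implies
$$I(M;Z^n)\le n(R-R^{\rm s})+o(n).\tag{10}$$
Therefore $nR^{\rm s}\le J(HX^n)-J(GX^n)+o(n)\le n\Gamma(P)+o(n)$. □

## Appendix C: Proof of Lemma 1

If all $T_k=1$, the unique maximizer is $F_k=P$. In general, choose orthonormal coordinates on the range of $H$, so that $H$ has full row rank.

For $Q_k\succ0$, let $\Psi(Q)$ be the set of maximizers of $f(\Phi)=\ln\det(H\Phi H^H)$ subject to $\Phi_k\succeq0$ and ${\rm tr}(Q_k\Phi_k)\le1$. Let $v(Q)$ be the maximum. A feasible $\Phi$ is optimal if and only if there are $\mu_k>0$ with
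$$\Lambda_k:=\mu_kQ_k-H_k^H(H\Phi H^H)^{-1}H_k\succeq0,\qquad\Lambda_k\Phi_k=0,\qquad{\rm tr}(Q_k\Phi_k)=1.\tag{11}$$

If $Q'\preceq(1+\eta)Q$, then $v(Q')\ge v(Q)-b\ln(1+\eta)$. Hence $v$ is locally Lipschitz, and so differentiable almost everywhere. For any $\Phi\in\Psi(Q)$, the smooth function $Q'\mapsto f\big((\Phi_k/{\rm tr}(Q_k'\Phi_k))_k\big)$ lies below $v$ and touches it at $Q$. At a point of differentiability, it follows that $\nabla_{Q_k}v=-\mu_k\Phi_k$. Together with ${\rm tr}(Q_k\Phi_k)=1$, this determines $\Phi$.

Thus $\Psi$ is single-valued almost everywhere. Its graph is semialgebraic by (11). A semialgebraic null set has lower dimension, and a semialgebraic function is continuously differentiable outside a set of lower dimension [19]. So $\Psi$ is single-valued and continuously differentiable on an open set $\Omega$ of full measure.

Suppose that $\mathbf I\in\Omega$. Let $P\Phi'$ be any maximizer in (1), and put $s=1/P$ and $\Sigma=H\Phi'H^H$. The matrix $\Sigma$ is bounded, and optimality bounds $\det(s\mathbf I+\Sigma)$ away from zero. Hence $\Sigma\succeq\mathbf I/c$ for large $P$. The optimality conditions for (1) state that ${\rm tr}\,\Phi_k'=1$ and that some matrix
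$$\mu_k\mathbf I-H_k^H(s\mathbf I+\Sigma)^{-1}H_k$$
is positive semidefinite and annihilates $\Phi_k'$. In particular, $\mu_k\ge1/c$. Define
$$Q_k'=\mathbf I+\mu_k^{-1}H_k^H\big[\Sigma^{-1}-(s\mathbf I+\Sigma)^{-1}\big]H_k,\qquad Q_k=\frac{Q_k'}{{\rm tr}(Q_k'\Phi_k')}.$$
Then $Q=\mathbf I+O(s)$, and $\Phi'$ satisfies (11) for $Q$ with rescaled multipliers. Therefore $\Phi'=\Psi(\mathbf I)+O(1/P)$, and $H$ is stable.

For invertible block-diagonal $S$, a change of variables shows in the same way that $HS$ is stable whenever $(SS^H)^{-1}\in\Omega$. So for every $H$, the channel $HS$ is stable for almost every $S$. The set of stable channels is semialgebraic, and $H\mapsto HS$ preserves null sets. Fubini's theorem completes the proof. □

## Appendix D: Converse Part of Theorem 2

### A. An Entropy Inequality

The following lemma is a power-constrained relative of the inequality of Anantharam, Jog and Nair [20], whose finiteness condition also involves product subspaces. The change of coordinates in the proof follows the reduction of Brascamp–Lieb data to geometric form [21].

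**Lemma 5.** *Suppose that $\lambda_k>0$ and $\psi(m)\ge\sum_k\lambda_km_k-a$ for all $m$. Let $a'>a$. Then, for all $P\ge1$ and all independent sequences $X_k^n$ in $\mathbb C^{t_k}$ with $\mathbb E\|X_k^n\|^2\le nP$,*
$$J(\bar GX^n)\ge\sum_k\lambda_kJ(X_k^n)-a'n\log P-cn.$$

**Proof:** We work in nats. Taking $m=0$ shows that $a\ge0$.

*Step 1: a determinant bound.* Whenever $\psi(m)\ge1$, the $\psi(m)$-th singular value of $\bar G|_V$ is positive and continuous on the compact set of product subspaces with dimension vector $m$. It is therefore bounded away from zero.

Let $F\succ0$ be block diagonal, and let $m_k(\tau)$ be the number of eigenvalues of $F_k$ that are at least $\tau$. The corresponding eigenvectors span a product subspace. So $\bar GF\bar G^H$ has at least $\psi(m(\tau))$ eigenvalues that are at least $\tau/c$. Integrating against $d\tau/\tau$ over $[1,\max(1,\|F\|)]$ gives
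$$\ln\det(\mathbf I+\bar GF\bar G^H)\ge\sum_k\lambda_k{\rm tr}\ln^+F_k-a\ln^+\|F\|-c,\tag{12}$$
where $\ln^+x=[\ln x]^+$ and $c$ does not depend on $F$.

*Step 2: a change of coordinates.* Consider
$$\varphi(F)=\ln\det(\mathbf I+\bar GF\bar G^H)-\sum_k\lambda_k\ln\det F_k+a'\ln(1+{\rm tr}\,F).$$
By (12),
$$\varphi(F)\ge\sum_k\lambda_k{\rm tr}\ln^+(F_k^{-1})+(a'-a)\ln^+\|F\|-c.$$
Hence $\varphi$ has a block-diagonal minimizer $F\succ0$, which does not depend on $n$ or $P$. Put $\hat G=(\mathbf I+\bar GF\bar G^H)^{-1/2}\bar GF^{1/2}$. Stationarity in $F_k$ reads
$$\hat G_k^H\hat G_k=\lambda_k\mathbf I-\Upsilon_k,\qquad\Upsilon_k=\frac{a'F_k}{1+{\rm tr}\,F},\qquad\sum_k{\rm tr}\,\Upsilon_k\le a'.\tag{13}$$
Let $\hat X=F^{-1/2}X^n$. Lemma 2(i) gives $J(\bar GX^n)\ge J(\hat G\hat X)$ and $J(\hat X_k)\ge J(X_k^n)-cn$.

*Step 3: integration over the signal-to-noise ratio.* Let ${\cal E}_k(s)$ be the sum, over the $n$ letters, of the error covariance matrices in estimating $\hat X_k$ from $\sqrt s\hat X_k+N$. Then ${\cal E}_k(s)\preceq(n/s)\mathbf I$. The errors of different users are independent and have mean zero.

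Since $\|\hat G\|\le1$, the output $\sqrt s\hat G\hat X+N$ is a degraded version of $\sqrt s\hat X+N'$. The I-MMSE identity and (13) therefore give
$$\frac d{ds}J(\sqrt s\hat G\hat X)\ge\sum_k{\rm tr}\big(\hat G_k^H\hat G_k{\cal E}_k(s)\big)\ge\sum_k\lambda_k\frac d{ds}J(\sqrt s\hat X_k)-\frac{a'n}s.$$
Integrating over $[1/P,1]$, and using $J(\hat X_k/\sqrt P)\le cn$, proves the lemma. □

### B. The Converse

Fix a large $P$ and a sequence of codes achieving a tuple with $R\ge C(P)-\gamma$. Put $\bar X_k=O_k^HX_k^n$, and let $\bar Y=\bar H\bar X+N^n_{\rm B}$ and $\bar Z=\bar G\bar X+N^n_{\rm E}$.

If $\gamma>0$, then $\bar Y=Y^n$, and $\bar Z$ is a degraded version of $Z^n$.

If $\gamma=0$, let $F^{(n)}_k$ be the time average of $\mathbb E[X_{ki}X_{ki}^H]$. Then $R\le R_{\rm joint}(F^{(n)})+o(1)$, so every limit point of $F^{(n)}$ is a maximizer in (1). By stability, $\mathbb E\|X_k^n-O_k\bar X_k\|^2\le cn$ for large $n$, and Lemma 2(ii) applies.

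In both cases, Fano's inequality and (10) yield, for large $n$,
$$n\sum_{k\in\cal S}R_k\le J(\bar H_{\cal S}\bar X_{\cal S})+cn,\quad\forall{\cal S}\subseteq{\cal K},\tag{14}$$
$$I(M;\bar Y)\ge nR-cn,\qquad I(M;\bar Z)\le n(R-R^{\rm s})+cn.\tag{15}$$
By (14), every limit point $(r,d)$ of the normalized rates has $r\in\cal B$. By (14) and Lemma 2(i), we also have $J(\bar X_k)\ge nR_k-cn$.

Since $J(\bar H\bar X)\le nC(P)$, the first part of (15) gives $I(\bar X;\bar Y|M)\le cn$. Each $\bar H_k$ is injective, so (7) applies to the effective channel and gives $I(\bar X;\bar Z|M)\le cn$. The second part of (15) then shows that
$$J(\bar G\bar X)\le n(R-R^{\rm s})+cn.$$
Applying Lemma 5, and letting $P\to\infty$ and then $a'\downarrow a$, we obtain
$$b-d\ge\sum_k\lambda_kr_k-a\tag{16}$$
for every affine minorant of $\psi$ with positive slopes.

Because $\check\psi$ is polyhedral, some affine minorant of $\psi$ equals $\check\psi$ at $r$. Because $\psi$ is nondecreasing, replacing its negative slopes by zero leaves a minorant, and does not lower its value at $r$. We may then increase every slope by $\eta$, and $a$ by $\eta\sum_kt_k$. Letting $\eta\to0$ in (16) gives $d\le b-\check\psi(r)$.

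The argument holds along any sequence of powers tending to infinity. It therefore also gives the upper bound in (5). □

## Appendix E: Achievability Part of Theorem 2

Fix $r\in\cal B$ and $0<\epsilon<1$. We align the signals at Eve by the monomial construction of [22], [23]. We analyze Bob's output by the energy method used for projection theorems [24].

### A. Choice of Subspaces

The value $\check\psi(r)$ is the least mean of $\dim\bar GV$ over finitely supported distributions on product subspaces with mean dimension vector $r$. Among the minimizers, choose one that maximizes the mean of $(\dim V)^2$. Both optimizations are linear programs over finitely many dimension patterns, so this choice exists.

Suppose that its support contains incomparable subspaces $V$ and $V'$. Move equal weight from them to $V\cap V'$ and $V+V'$. This preserves the mean dimension vector and does not increase the mean of $\dim\bar GV$. It strictly increases the mean of $(\dim V)^2$, which is a contradiction.

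The support is thus a chain $V^1\subset V^2\subset\cdots$, with positive weights $p_l$. Put $V^0=\{0\}$ and $\alpha_l=\sum_{j\ge l}p_j$. Then
$$r_k=\sum_l\alpha_l\dim(V_k^l/V_k^{l-1}),\qquad\check\psi(r)=\sum_l\alpha_l\dim(\bar GV^l/\bar GV^{l-1}).\tag{17}$$

Choose orthonormal bases adapted to each chain $(V_k^l)_l$ and to $(\bar GV^l)_l$. A basis vector has *level* $l$ if it is added at step $l$. In these bases, an output coordinate of level $l$ depends only on input coordinates of level at least $l$. Let $\cal G$ consist of the number $1$ and all entries of $\bar G$ in these bases.

### B. Alignment at Eve

Let ${\cal L}_j\subset\mathbb C$ be the additive group generated by the products of $j$ elements of $\cal G$. It is free abelian, with rank between $1$ and $(j+1)^{|\cal G|}$. Since the rank grows at most polynomially, some $j$ satisfies ${\rm rank}\,{\cal L}_{j+1}\le(1+\epsilon)\,{\rm rank}\,{\cal L}_j$. Let $v_1,\dots,v_w$ be a basis of this ${\cal L}_j$.

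For a large integer $q$, put $\nu=2^{qw}$. On every input basis vector of level $l$, place an independent stream whose digit is uniform on
$$\Big\{\sum_iz_iv_i:\ z_i\in\mathbb Z,\ 0\le z_i<2^{\lceil q\alpha_l\rceil}\Big\}.$$
This set has between $\nu^{\alpha_l}$ and $2^w\nu^{\alpha_l}$ elements. Let $W_k\in\mathbb C^{t_k}$ be the resulting bounded vector of user $k$.

A level-$l$ coordinate of $\bar GW$ is a stream with digit in ${\cal L}_{j+1}$. Since $\alpha_l$ decreases with $l$, the integer coordinates of this digit in a fixed basis of ${\cal L}_{j+1}$ are bounded by $c2^{q\alpha_l}$, with $c$ independent of $q$. For large $q$, the digit therefore takes at most $\nu^{\alpha_l+2\epsilon}$ values. Fix such a $q$, with $q\ge1/\epsilon$. Lemma 4(a), Lemma 2(iii) and (17) give
$$J(\sqrt P\,\bar GW)\le(\check\psi(r)+O(\epsilon))\log P+c,\tag{18}$$
$$J(\sqrt PW_k)\le(r_k+O(\epsilon))\log P+c.\tag{19}$$

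Let $W'$ be an independent copy of $W$, and put $\delta_k=\|W_k-W_k'\|$. The coordinates of $W_k-W_k'$ are independent, and each has modulus at most $\delta_k$. By Lemma 4(b) and (17), we can fix $\theta$ so that
$$\mathbb E\,\delta_k^{-2(1-\epsilon)r_k}<\infty,\quad\forall k\in{\cal K}.\tag{20}$$
Here and below, a factor with exponent zero is read as $1$.

### C. Separation at Bob

Let $S_k$ be independent $t_k\times t_k$ matrices with i.i.d. ${\cal CN}(0,1)$ entries, and define
$$\chi(P,S)=\mathbb E_{W,W'}\exp\big(-\tfrac P2\|\bar HS(W-W')\|^2\big).$$
Given $W$ and $W'$, the vector $\bar HS(W-W')$ is Gaussian. Hence
$$\mathbb E_S\,\chi(P,S)=\mathbb E\det\Big(\mathbf I+\tfrac P2\sum_k\delta_k^2\bar H_k\bar H_k^H\Big)^{-1}.$$

Every vertex $m$ of $\cal B$ is obtained greedily from an ordering of the users [16]. So there are $b$ linearly independent columns of $\bar H$, of which $m_k$ belong to user $k$. Expansion in principal minors gives
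$$\det\Big(\mathbf I+\sum_kx_k\bar H_k\bar H_k^H\Big)\ge c^{-1}\prod_kx_k^{m_k}\qquad\text{for all }x_k\ge0.$$
The determinant is also at least $1$. A weighted geometric mean of these bounds gives the same inequality with exponents $(1-\epsilon)r_k$. By (20),
$$\mathbb E_S\,\chi(P,S)\le cP^{-(1-\epsilon)b}.$$

Apply Markov's inequality and the Borel–Cantelli lemma along $P=2^i$, and note that $\chi$ is nonincreasing in $P$. Lemma 2(iv) then shows that, for almost every $S$ and all large $P$,
$$J(\sqrt P\,\bar HSW)\ge(b-O(\epsilon))\log P.\tag{21}$$

Call $G$ *good for $(r,\epsilon)$* if, for all large integers $P$, there are independent vectors $\bar A_k$ with $\|\bar A_k\|\le\sqrt P$ and
$$\frac{J(\bar H\bar A)}{\log P}>b-\epsilon,\qquad\frac{J(\bar G\bar A)}{\log P}<\check\psi(r)+\epsilon,\qquad\frac{J(\bar H_k\bar A_k)}{\log P}<r_k+\epsilon\quad\forall k.\tag{22}$$
The good set is Borel. Indeed, $J(\bar G\bar A)$ is continuous in $\bar G$ for each bounded $\bar A$, and $\bar G$ and the finitely valued profile $\psi$ depend semialgebraically on $G$.

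Keep the restriction of $G_k$ to ${\cal U}_k^\perp$ fixed, and replace $G_kO_k$ by $G_kO_kS_k^{-1}$. This leaves $\Pi$ and $\psi$ unchanged and turns $\bar G$ into $\bar GS^{-1}$. Take $\bar A$ to be a small constant multiple of $\sqrt PSW$. By Lemma 2(i), and by (18), (19) and (21) applied with a smaller $\epsilon$, the new channel is good for almost every $S$.

This holds for every initial $G$, and the replacement preserves null sets. By Fubini's theorem, almost every $G$ is good, simultaneously for all rational $r\in\cal B$ and all rational $\epsilon>0$.

### D. Attaining the Required Total Rate

Fix such a $G$, and take $\bar A$ from (22), using $\lfloor P\rfloor$ when $P$ is not an integer. Let $F^*$ be a maximizer in (1).

*Case $\gamma=0$.* Apply Theorem 1 with $F=F^*$ and $\Xi_k=P^{-1/2}(\Phi_k^\dagger)^{1/2}O_k\bar A_k$. These vectors are bounded uniformly in $P$, so $\Delta\le c$. By stability and the standard inequality for matrix square roots,
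$$\|F_k^{1/2}-(P\Phi_k)^{1/2}\|\le\|F_k-P\Phi_k\|^{1/2}\le c.$$
Hence $A_k-O_k\bar A_k$ is bounded. By Lemma 2(ii), the three quantities $J(HA)$, $J(GA)$ and $J(H_kA_k)$ are within $c$ of their counterparts in (22).

*Case $\gamma>0$.* Choose $0<\delta<1/2$ with $-B\log(1-2\delta)\le\gamma$, and put
$$F_k=(1-2\delta)F_k^*+\frac{\delta P}{T_k}O_kO_k^H,\qquad\Xi_k=(F_k^\dagger)^{1/2}O_k\bar A_k.$$
Then $R_{\rm joint}(F)\ge C(P)-\gamma$, $\Delta\le c$ and $A_k=O_k\bar A_k$. Apply Theorem 1 with power $(1-\delta)P$. The codewords of user $k$ lie in ${\cal U}_k$.

Each user adds i.i.d. artificial noise [25], uniform on the ball of radius $\sqrt{\delta P}$ in $\ker H_k$. This noise is orthogonal to the codeword, so the power constraint holds, and Bob does not see it. Eve receives an extra noise $N_0$, equal to $\sqrt P$ times a fixed bounded vector with a bounded density on $\cal J$. Therefore
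$$J(N_0)\ge\dim{\cal J}\cdot\log P-c.$$
Splitting Eve's output into its components in ${\cal J}^\perp$ and $\cal J$ gives
$$J(GA+N_0)\le J(\bar G\bar A)+\dim{\cal J}\cdot\log P+c.$$

In both cases, Theorem 1 yields $R\ge C(P)-\gamma$ together with
$$R^{\rm s}\ge(b-\check\psi(r)-2\epsilon)\log P-c,\qquad R_k\le(r_k+2\epsilon)\log P+c.$$
Since $\sum_kR_k=b\log P+O(1)$, every $R_k/\log P$ is within $O(\epsilon)$ of $r_k$ for large $P$. Rational points are dense in $\cal B$, and $\check\psi$ is continuous. A diagonal argument, with relabeling of secret bits as open, therefore gives every point of (4), and hence (5). □

## Appendix F: Proof of Theorem 3

### A. Converse

We extend the two bounding steps of [8] to open messages. Assume that all gains are nonzero, and fix a user $k$. Secrecy, Fano's inequality and Lemma 2 give
$$nR^{\rm s}-o(n)\le I(X^n;Y^n|Z^n)=J\big((HX^n,GX^n)\big)-J(GX^n)\le\sum_{j\ne k}J(X_j^n)+cn.$$
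For every $j$,
$$J(X_j^n)\le J(h_jX_j^n)+cn\le nR_j+I(X^n;Y^n|M)+cn\le n\big(R_j+C(P)-R\big)+cn.$$
Combining these bounds and normalizing gives $\sum_jd_j^{\rm s}\le\sum_{j\ne k}(d_j^{\rm s}+d_j^{\rm o}+u)$. This is the second condition in (6). The first follows from $R\le C(P)$.

### B. Achievability

We combine the aligned jamming of [8] with protection by open messages. For almost all gains, the ratios $\tau_k=h_k/g_k$ are algebraically independent over $\mathbb Q$. Choose $\zeta_1,\dots,\zeta_K$ so that all $2K$ numbers are algebraically independent. By (6), we can write
$$d_k^{\rm s}=\sum_{j\ne k}(a_{kj}+\tilde a_{kj}),\qquad0\le a_{kj}\le u,\quad0\le\tilde a_{kj}\le d_j^{\rm o}.$$

Fix $\epsilon>0$, and let $\nu=2^q$ with $q$ large. A stream *of size $\alpha$* has its digit uniform on $\{0,\dots,2^{\lceil q\alpha\rceil}-1\}$. User $k$ has the following independent streams:

- a jamming stream $W_k^{\rm g}$ of size $u$;
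- an open stream $W_k^{\rm o}$ of size $d_k^{\rm o}$;
- for each $j\ne k$, secret streams $W_{kj}$ and $\tilde W_{kj}$ of sizes $a_{kj}$ and $\tilde a_{kj}$.

With a constant $c_0$ small enough for the power constraint, it sends
$$X_k=\frac{c_0\sqrt P}{g_k}\Big[\frac{W_k^{\rm g}}{\tau_k}+\zeta_kW_k^{\rm o}+\sum_{j\ne k}\Big(\frac{W_{kj}}{\tau_j}+\zeta_j\tilde W_{kj}\Big)\Big].$$
The noiseless outputs are
$$\frac{HX}{c_0\sqrt P}=\sum_kW_k^{\rm g}+\sum_k\tau_k\zeta_kW_k^{\rm o}+\sum_{k\ne j}\Big(\frac{\tau_k}{\tau_j}W_{kj}+\tau_k\zeta_j\tilde W_{kj}\Big),\tag{23}$$
$$\frac{GX}{c_0\sqrt P}=\sum_j\Big[\frac1{\tau_j}\Big(W_j^{\rm g}+\sum_{k\ne j}W_{kj}\Big)+\zeta_j\Big(W_j^{\rm o}+\sum_{k\ne j}\tilde W_{kj}\Big)\Big].\tag{24}$$

Let $L_k$ consist of the first $\lceil\log P/q\rceil$ digits of the open and secret streams of user $k$, and let $L_k^{\rm s}$ be its secret part. All other digits are private randomness, drawn afresh in each channel use. Up to $O(\epsilon)\log P+c$, the lengths of $L_k$ and $L_k^{\rm s}$ are $(d_k^{\rm s}+d_k^{\rm o})\log P$ and $d_k^{\rm s}\log P$.

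*Analysis at Bob.* The coefficients $1$, $\tau_k\zeta_j$ and $\tau_k/\tau_j$ (the last for $k\ne j$) are rationally independent. So two independent copies of the digit of (23) agree with probability at most $\nu^{-1}$. Lemma 4(b) gives $J(HX)\ge(1-\epsilon)\log P-c$.

Given $L$, the signal $HX$ equals $c_0\sqrt P\sum_kW_k^{\rm g}$ up to a known term and a bounded term. Lemmas 2(ii) and 4(a) give $I(X;Y|L)\le(u+\epsilon)\log P+c$. Hence
$$\mathsf H(L|Y)\le O(\epsilon)\log P+c.$$

*Analysis at Eve.* Put $\beta=Ku+\sum_jd_j^{\rm o}$, which is positive by (6). The digit of (24) takes at most $\nu^{\beta+\epsilon}$ values. Lemma 4(a) and the power constraint give $J(GX)\le(\min(1,\beta)+\epsilon)\log P+c$.

After the secret streams are removed from (24), two independent copies of the remaining digit agree with probability at most $\nu^{-\beta}$. By Lemma 4(b), the value of $J$ for the remaining signal is at least $(\min(1,\beta)-\epsilon)\log P-c$. Subtracting gives
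$$I(L^{\rm s};Z)\le2\epsilon\log P+c.$$

Finally, put $e_k=[\mathsf H(L_k^{\rm s})-I(L^{\rm s};Z)]^+$. For any $\cal S$, let ${\cal S}'=\{k\in{\cal S}:e_k>0\}$. Then
$$\sum_{k\in\cal S}e_k\le\mathsf H(L^{\rm s}_{{\cal S}'}|Z)\le\mathsf H(L_{\cal S}|Z).$$
Lemma 3 applies with $\omega\le K\mathsf H(L|Y)$, and achieves the desired DoF tuple up to $O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. □

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

[4] H. Xu, T. Yang, K.-K. Wong, and G. Caire, "Achievable regions and precoder designs for the multiple access wiretap channels with confidential and open messages," arXiv:2107.14163.

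[5] H. Xu, K.-K. Wong, and G. Caire, "MAC wiretap channels with confidential and open messages: Improved achievable region and low-complexity precoder design," arXiv:2209.05403.

[6] H. Xu, K.-K. Wong, and G. Caire, "A new achievable region of the K-user MAC wiretap channel with confidential and open messages under strong secrecy," arXiv:2407.02442.

[7] G. Bagherikaram, A. S. Motahari, and A. K. Khandani, "On the secure degrees-of-freedom of the multiple-access-channel," arXiv:1003.0729.

[8] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[9] J. Xie and S. Ulukus, "Secure degrees of freedom regions of multiple access and interference channels: The polytope structure," arXiv:1404.7478.

[10] P. Babaheidarian, S. Salimi, and P. Papadimitratos, "Finite-SNR regime analysis of the Gaussian wiretap multiple-access channel," arXiv:1510.01258.

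[11] P. Mukherjee and S. Ulukus, "Secure degrees of freedom of the multiple access wiretap channel with multiple antennas," arXiv:1604.03541.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[13] U. Erez and R. Zamir, "Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, 2004.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[15] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[17] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," in *Proc. ASIACRYPT*, 2005.

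[18] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] V. Anantharam, V. Jog, and C. Nair, "Unifying the Brascamp-Lieb inequality and the entropy power inequality," arXiv:1901.06619.

[21] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[22] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[23] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[24] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, 1968.

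[25] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, 2008.
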